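# Optimal Uniform Rates for Continuous Noisy Optimization, and the Failure of Log-Linear Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Astete-Morales, Cauwet, Liu and Teytaud studied black-box optimization when the noise variance is at most a constant times the $z$-th power of the simple regret. Their main theorem confines all search points within distance $\rho$ of the optimum after $O(\rho^{2z-4-\varepsilon})$ evaluations. They conjectured log-linear convergence for $z=2$.

We find the optimal form of this theorem for smooth strongly convex functions. In dimension $d$ and at confidence $1-\delta$, the right number of evaluations is of order $d\,(d+\log\frac1\delta+\log\log\frac1\rho)$ times (i) $\rho^{2z-4}$ if $0\le z<2$, (ii) $\log\frac1\rho$ if $z=2$. The lower bounds hold for all algorithms, on sphere functions. For $z=2$ they apply even to a single recommendation. The optimal simple regret after $n\to\infty$ evaluations is then $\exp(-\Theta(n/(d\log n)))$, so the conjecture is false. Log-linear convergence becomes possible when the algorithm is given the optimal value.

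*Keywords:* Noisy optimization, runtime analysis, lower bounds

## 1. Introduction

A noisy optimization algorithm minimizes $F(x)=\mathbb E_\omega f(x,\omega)$ from independent evaluations of $f$. In many applications the noise weakens near the optimum, and we ask how much can be gained from this. We first fix the setting, then review earlier work and describe the ideas and results.

### 1.1. Framework

Let $\mathbb B$ be the closed unit ball of $\mathbb R^d$. The search domain is $2\mathbb B$, the optimum $x^*$ lies in $\mathbb B$, and $F^*=F(x^*)$. A problem is *regular* if $F:\mathbb R^d\to\mathbb R$ is $\mu$-strongly convex with $L$-Lipschitz gradient and, on the search domain,

$$\operatorname{Var} f(x,\omega)\le\tau^2\,(F(x)-F^*)^z. \tag{1}$$

Here $\tau>0$ and $z\in[0,2]$. A *sphere problem* is a problem satisfying Eq. 1 with $F(x)=F^*+\|x-x^*\|^2$.

**Algorithms.** An algorithm, possibly randomized, chooses search points $x_1,x_2,\dots$ adaptively. Each evaluation uses a fresh copy of $\omega$. After $n$ evaluations the algorithm recommends a point $\tilde x_n$ of the domain. It may know $d,z,\tau,\mu,L$. Except in Section 3.4, it is not given $F^*$.

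**Criteria.** The simple and cumulative regrets are $SR_n=F(\tilde x_n)-F^*$ and $CR_n=\sum_{t\le n}(F(x_t)-F^*)$. We measure the uniform rate by the last visit outside a ball around the optimum:

$$T(\rho)=\sup\{t:\|x_t-x^*\|>\rho\},\qquad \sup\emptyset=0 .$$

For $0<\rho\le1$ and $0<\delta\le1/8$, put

$$W(\rho)=\begin{cases}\rho^{2z-4}&\text{if }z<2,\\ \log(e/\rho)&\text{if }z=2,\end{cases}\qquad \Lambda(\rho)=d\Big(d+\log\frac1\delta+\log\log\frac e\rho\Big). \tag{2}$$

Unless stated otherwise, $c,C,c_1,C_1,\dots$ are positive constants depending only on $z,\tau,\mu,L$. Unnumbered constants may change from line to line.

### 1.2. State of the art

Theorem 3.1 of Astete-Morales et al. (2016) concerns their algorithm INOA. Its $k$-th iteration has a step-size of order $k^{-\alpha}$ and uses about $k^\beta$ evaluations, where $\beta>1+\alpha(4-2z)$. Under a low squared error assumption, recalled in Section 2.2, the theorem gives $T(\rho)=O(\rho^{-(\beta+1)/\alpha})$ with probability $1-\delta$. The exponent $(\beta+1)/\alpha$ always exceeds $4-2z$, and the proof requires a budget proportional to $1/\delta$. That paper leaves the role of the dimension open and conjectures log-linear convergence for $z=2$.

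For $z=0$ the fixed-horizon theory is well developed. Shamir (2013) obtained the cumulative regret $d\sqrt n$. For Hölder smoothness $p>2$, the expected simple regret is of order $(d^2/n)^{(p-1)/p}$, by the upper bound of Akhavan et al. (2024) and the lower bound of Zhang et al. (2026).

For $z=1$, Rolet and Teytaud (2010) and Decock and Teytaud (2013) analyzed sphere functions, the latter with a lower bound under a locality assumption on the algorithm. Lumbreras and Tomamichel (2024) obtained polylogarithmic regret for linear bandits with a similar vanishing noise.

For multiplicative noise, Jebalia et al. (2011) proved log-linear convergence of an evolution strategy. They assume that the noise is suitably bounded below and that the step-size is proportional to the unknown distance to the optimum. Under a variance bound alone, Cauwet (2014) obtained log-linear convergence for $z>2$.

Bounds that hold at all times are known to cost an iterated logarithm in estimation (Farrell, 1964; Duchi and Haque, 2024) and with stochastic gradients (Chen et al., 2025). To our knowledge, no earlier work determines $T(\rho)$ under Eq. 1 or rules out log-linear convergence at $z=2$.

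### 1.3. Motivation & key ideas

When $z=2$, halving the distance to the optimum has the same cost at every scale. Making $J$ consecutive halvings all succeed costs $J\log J$ by a union bound. In noisy binary search, backtracking removes the extra logarithm (Feige et al., 1994), and one might expect the same here.

Backtracking needs later evaluations to reveal earlier mistakes. We build a sphere problem in which they almost never do. Around a wrong point, called a *decoy*, the noise imitates a complete smaller problem, with its own optimum and its own decoys. Very rare corrections restore the true mean. The algorithm must then decide reliably at each scale separately, and the logarithm is unavoidable.

### 1.4. Summary of results

Theorem 3.1 shows that $\Lambda(\rho)W(\rho)$ is the optimal bound on $T(\rho)$, jointly in $\rho$, $d$ and $\delta$, for every $z\in[0,2]$. Theorem 3.2 disproves the log-linear conjecture, even for sub-Gaussian noise when $d\ge5$. The upper bounds combine classical tools, credited below. The main new argument is the decoy construction of Section 3.2.

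## 2. The Iterated Halving Algorithm

Section 2.1 describes a restart scheme and the assumption it needs. Section 2.2 gives two routines satisfying this assumption.

### 2.1. General framework

> **Algorithm 1** (Iterated halving).
>
> **Input:** $\delta$, a routine HALVE, $A\le2$, and $x_0^{\rm opt}\in\mathbb B$ with $\|x_0^{\rm opt}-x^*\|\le A$.
>
> **For** $k=0,1,\dots$: set $\sigma_k=A2^{-k}$ and $\eta_k=\delta/(2(k+1)^2)$, and compute $x_{k+1}^{\rm opt}=\mathrm{HALVE}(x_k^{\rm opt},\sigma_k,\eta_k)$.
>
> The recommendation is the latest $x^{\rm opt}_k$.

**Definition 2.1 (Halving assumption).** *HALVE satisfies the halving assumption with parameters $(U_1,U_2,\gamma,A)$ if the following holds whenever $x\in\mathbb B$, $0<\sigma\le A$, $\|x-x^*\|\le\sigma$ and $0<\eta\le1/2$:*

- *it makes at most $(U_1+U_2\log(1/\eta))\,\sigma^{2z-4}$ evaluations, all within $\gamma\sigma$ of $x$;*
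- *it returns a point of $\mathbb B$ which is within $\sigma/2$ of $x^*$ with probability at least $1-\eta$.*

### 2.2. Examples of routines verifying the halving assumption

The low squared error (LSE) assumption of Astete-Morales et al. (2016) involves constants $C_0,U$ and a set $S$. For $(r,s)\in S$, an estimator makes $r$ evaluations within $2s$ of $x$. If $\|x-x^*\|\le C_0s$, its mean squared distance to $x^*$ is at most $Us^{2z-2}/r$. The boosting rule of Nemirovski and Yudin (1983) turns any such estimator into a halving routine.

> **Example 1** (Boosted LSE estimator). Put $s=\sigma/C_0$ and $r=\lceil144\,Us^{2z-2}/\sigma^2\rceil$. Run the estimator independently $\lceil8\log(1/\eta)\rceil$ times. Select an output lying within $\sigma/3$ of more than half of the outputs, or $x$ if there is none. Return its projection on $\mathbb B$.

**Property 2.1.** *If $(r,s)\in S$ for all $\sigma\le A$, Example 1 satisfies the halving assumption with $\gamma=2/C_0$, $U_1=0$ and $U_2=O(1+U)$. The implied constant depends only on $C_0$ and $z$.*

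**Proof:** By Markov's inequality, each output is within $\sigma/6$ of $x^*$ with probability at least $3/4$. By Hoeffding's inequality, more than half of the outputs are this close with probability at least $1-\eta$. In that case an eligible output exists, and every eligible output is within $\sigma/3+\sigma/6$ of $x^*$. Projection does not increase this distance. □

The second example has the optimal dependence on $d$. It uses the gradient estimate of Flaxman et al. (2005) and the following theorem of Lugosi and Mendelson (2019). There are an absolute constant $C$ and an estimator which, from $m\ge C\log(2/\eta)$ i.i.d. vectors with covariance $\Sigma$, finds their mean with error at most

$$C\sqrt{\big(\operatorname{tr}\Sigma+\|\Sigma\|\log(2/\eta)\big)/m} \tag{3}$$

with probability at least $1-\eta$.

> **Example 2** (Robust gradient steps). Put $h=\mu\sigma/(8L)$, $I=\lceil(L/\mu)\log4\rceil$, $m=\lceil Cd(d+\log(1/\eta))\sigma^{2z-4}\rceil$ with $C$ large, and $y_0=x$. For $i=0,\dots,I-1$:
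>
> 1. Draw $m$ independent copies of $g=\frac d{2h}\big(f(y_i+hu,\omega)-f(y_i-hu,\omega')\big)u$, with $u$ uniform on the unit sphere.
> 2. Let $\hat g_i$ be their Lugosi–Mendelson estimate at level $\eta/I$.
> 3. Let $y_{i+1}$ be the projection of $y_i-\hat g_i/L$ on $\mathbb B\cap(x+\sigma\mathbb B)$.
>
> Return $y_I$.

**Property 2.2.** *On regular problems, Example 2 satisfies the halving assumption with $U_1=Cd^2$, $U_2=Cd$, $\gamma=2$ and any $A\le2$.*

**Proof:** All search points lie in $2\mathbb B$, within $2\sigma$ of $x$ and within $3\sigma$ of $x^*$. At these points $F-F^*\le9L\sigma^2/2$. Given $u$, the difference of the two evaluations thus has second moment at most $C\sigma^{2z}$. Since $\mathbb E uu^\top=\mathrm{Id}/d$, the covariance of $g$ is at most $Cd\sigma^{2z-2}\,\mathrm{Id}$.

By the divergence theorem, $\mathbb Eg$ is the average of $\nabla F$ over $y_i+h\mathbb B$. It is therefore within $Lh=\mu\sigma/8$ of $\nabla F(y_i)$. By Eq. 3 and a union bound, with probability at least $1-\eta$ we have $\|\hat g_i-\nabla F(y_i)\|\le\mu\sigma/4$ for all $i$. An exact gradient step contracts by $1-\mu/L$, so

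$$\|y_{i+1}-x^*\|\le(1-\mu/L)\|y_i-x^*\|+\mu\sigma/(4L).$$

Hence $\|y_I-x^*\|\le\sigma/4+\sigma/4$. □

## 3. Optimal Convergence Rates

Section 3.1 states the main results and reduces them to three lemmas. Section 3.2 proves the central lemma. Sections 3.3 and 3.4 contain applications.

### 3.1. Rates for all noise models

**Theorem 3.1 (Optimal uniform rate).** *Let $d\ge1$, $z\in[0,2]$, $\tau>0$ and $0<\delta\le1/8$.*

*(i) On every regular problem, Algorithm 1 with Example 2, $x_0^{\rm opt}=0$ and $A=1$ satisfies, with probability at least $1-\delta$,*

$$\forall\rho\in(0,1],\qquad T(\rho)\le C\Lambda(\rho)W(\rho).$$

*(ii) Let $\rho\le1/16$. Suppose that some algorithm satisfies, on every sphere problem,*

$$\mathbb P\big(\forall s\in[\rho,1],\ T(s)\le MW(s)\big)\ge1-\delta .$$

*Then $M\ge c\Lambda(\rho)$.*

*(iii) For every algorithm there is a sphere problem on which, almost surely,*

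$$\limsup_{\rho\to0}\frac{T(\rho)}{\Lambda(\rho)W(\rho)}\ge c .$$

Part (i) gives the property in (ii) with $M=C\Lambda(\rho)$, so the two bounds match. For $z=2$, the lower bound needs no requirement on the search points.

**Theorem 3.2 (No log-linear convergence).** *Let $z=2$, $d\ge1$ and $\tau>0$.*

*(i) Let $\rho\le1/16$ and $\delta\le1/8$. The smallest budget $n$ for which some algorithm ensures $\mathbb P(\|\tilde x_n-x^*\|\le\rho)\ge1-\delta$ on all sphere problems lies between $c\Lambda(\rho)\log(1/\rho)$ and $C\Lambda(\rho)\log(1/\rho)$.*

*(ii) For every algorithm there is a sphere problem on which, almost surely, for all sufficiently large $n$,*

$$\min_{t\le n}SR_t\ge\exp\Big(-\frac{Cn}{d\log n}\Big).$$

*(iii) If $d\ge5$, part (ii) remains true, with $C$ depending also on $d$, when the noise must in addition satisfy*

$$\mathbb P\big(|f(x,\omega)-F(x)|>t\,\tau(F(x)-F^*)\big)\le e^{-t^2}\qquad\text{for all } x \text{ and all } t\ge1 .$$

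**Remark.** The proof of Theorem 3.2 allows search points anywhere in $\mathbb R^d$. The gradient and Newton versions of INOA use only differences of evaluations, so adding a constant to $f$ does not affect them. They therefore obey these lower bounds even when $F^*=0$, for every schedule of step-sizes and resamplings.

**General organization of the proof.** The lower bounds rest on the three lemmas below. A *random sphere problem* is drawn before the run from a law that does not depend on the algorithm, and probabilities include this draw. For such problems it suffices to consider deterministic algorithms, by conditioning on the seed.

**Lemma 3.3 (One target).** *Let $\rho\le1/16$ and $\delta\le1/8$. Suppose that, after $n$ evaluations, an algorithm outputs a point within $\rho$ of $x^*$ with probability at least $1-\delta$ on every sphere problem. Then*

$$n\ge c\,d\,\big(d+\log(1/\delta)\big)\times\begin{cases}W(\rho)&\text{if }z\ge1,\\ \rho^{-2}&\text{if }z<1.\end{cases}$$

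**Lemma 3.4 (Many targets).** *Let $z<2$. There are a random sphere problem and a constant $c_1$ such that*

$$\mathbb P\big(\forall s\in[\rho,1],\ T(s)\le c_1d\,\log\log(e/\rho)\,W(s)\big)\longrightarrow0\quad\text{as }\rho\to0,$$

*uniformly in $d$ and in the algorithm.*

**Lemma 3.5 (Nested decoys).** *Let $z=2$. There are a random sphere problem and constants $c_2,C_2$ such that, for every algorithm, every $\ell\ge d$ and every $n\le c_2\,d\,\ell\log\ell$,*

$$\mathbb P\big(\exists t\le n,\ \|x_t-x^*\|\le e^{-\ell}\big)\le C_2\,\ell^{-1/4}.$$

Lemma 3.5 is proved in Section 3.2, and the other two in Appendix B.

**Proof of Theorems 3.1 and 3.2:**

**Step 1: upper bounds.** Since $\sum_k\eta_k\le\delta$, with probability at least $1-\delta$ we have $\|x_k^{\rm opt}-x^*\|\le\sigma_k$ for all $k$. Iteration $k$ then searches within $(1+\gamma)\sigma_k$ of $x^*$. Only the first $O(\log(e/\rho))$ iterations, those with $(1+\gamma)\sigma_k>\rho$, contribute to $T(\rho)$. Summing their costs gives

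$$T(\rho)\le C\Big(U_1+U_2\log\frac{\log(e/\rho)}\delta\Big)W(\rho), \tag{4}$$

where $C$ depends on $z,\gamma,A$. With Property 2.2 this proves Theorem 3.1(i). Recommending the next search point gives the upper bound of Theorem 3.2(i).

**Step 2: lower bounds for $z<2$.** Under the hypothesis of Theorem 3.1(ii), apply Lemma 3.3 at radius $1/16$ to the output $x_{n+1}$, where $n=\lfloor MW(1/16)\rfloor$. This gives $M\ge cd(d+\log(1/\delta))$. For $\rho$ below a constant, Lemma 3.4 gives $M\ge c_1d\log\log(e/\rho)$. For larger $\rho$ the iterated logarithm is bounded. This proves (ii).

Suppose now that $\limsup_{s\to0}T(s)/(dW(s)\log\log(e/s))<c_1$. Since $T$ is monotone and $W\ge1$, the event of Lemma 3.4 then occurs for all small $\rho$. This has probability zero. Fubini's theorem provides a fixed problem satisfying (iii).

**Step 3: lower bounds for $z=2$.** Put $\ell=\log(1/\rho)$. Lemma 3.3 gives $n\ge cd(d+\log(1/\delta))\ell$, which suffices if $\ell\le\max(d,(2C_2)^4)$. Otherwise, let the algorithm evaluate its output. Lemma 3.5 then gives $n+1>c_2d\ell\log\ell$. This proves Theorem 3.2(i). Theorem 3.1(ii) follows by taking the output $x_{n+1}$ with $n=\lfloor MW(\rho)\rfloor$.

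Finally, apply Lemma 3.5 with $\ell=2^i$ and use the Borel–Cantelli lemma. Almost surely, for all large $i$, none of the first $\lfloor c_2d\,2^i\log2^i\rfloor$ search points is within $e^{-2^i}$ of $x^*$. By Fubini's theorem this holds on some fixed problem, which proves Theorem 3.1(iii).

For Theorem 3.2(ii), apply the same statement to the algorithm that also evaluates each of its recommendations. This at most doubles the number of evaluations. For large $n$, the least $i$ with $c_2d\,2^i\log2^i\ge2n$ satisfies $2^i\le Cn/(d\log n)$, and the claim follows. Part (iii) is proved at the end of Section 3.2. □

**Remark.** By Property 2.1, Eq. 4 also holds for general LSE estimators, without convexity. In that setting it replaces the loss $\rho^{-\varepsilon}/\delta$ in the earlier theorem by $\log(\log(e/\rho)/\delta)$.

### 3.2. The quadratic variance case: proof of Lemma 3.5

Write $[\beta]_p$ for a random variable equal to $\beta/p$ with probability $p$ and to $0$ otherwise, with $[0]_0=0$. It has mean $\beta$ and variance $\beta^2(1-p)/p$. Such laws are the usual way to hide a mean under a moment constraint (see Devroye et al., 2016).

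**Step 1: hiding one displacement.** Put $\tau_0=\tau/8$ and $\phi(y)=\log(1+y^2)$. For $w\ne0$ define

$$y(w,x)=\frac{2|\langle w,x\rangle|}{\tau_0\|x-w\|^2},\qquad p(w,x)=1-e^{-\phi(y(w,x))},\qquad \xi(w,x)=\big[-2\langle w,x\rangle\big]_{p(w,x)},$$

with $p(w,w)=1$. Then

$$\mathbb E\xi=-2\langle w,x\rangle,\qquad\operatorname{Var}\xi\le\tau_0^2\|x-w\|^4,\qquad\mathbb P(\xi=0)=e^{-\phi(y(w,x))}. \tag{5}$$

Call $w$ *log-uniform on $[r_1,r_2]$* if $w=ru$, where $u$ is uniform on the unit sphere and $\log r$ is independently uniform on $[\log r_1,\log r_2]$. For such $w$ and every $x$,

$$\mathbb E\,\phi(y(w,x))\le\frac C{d\log(r_2/r_1)}. \tag{6}$$

This is trivial for $x=0$. Otherwise, by scaling and rotation, take $x$ to be the first basis vector. Then $\|x-ru\|^2=1+r^2-2ru_1$.

- If $|u_1|\le1/2$, then $y^2\le16r^2u_1^2/(\tau_0^2(1+r^2)^2)$. Hence $\int_0^\infty\phi(y)\,dr/r\le8u_1^2/\tau_0^2$.
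- If $|u_1|>1/2$, then $y\le2r/(\tau_0(1-r)^2)$. The same integral is bounded by a constant, because the singularity at $r=1$ is logarithmic.

In both cases the integral is at most $Cu_1^2$. Since $\mathbb Eu_1^2=1/d$, Eq. 6 follows.

**Step 2: the random problem.** Put

$$\lambda_k=2^{-k}\min(1/4,\tau/48),\qquad R_0=1,\qquad R_{k+1}=\lambda_k^5R_k .$$

For each finite binary word $v$, of length $k$, draw a fair bit $b_v$ and a vector $w_v$ log-uniform on $[\lambda_k^3R_k,\lambda_k^2R_k]$. All draws are independent. Starting from $\theta_\emptyset=0$ and $F_\emptyset(x)=\|x\|^2$, define

$$\theta_{v0}=\theta_v,\quad F_{v0}=F_v,\qquad\theta_{v1}=\theta_v+w_v,\quad F_{v1}(x)=F_v(x)-2\langle w_v,x-\theta_v\rangle .$$

Thus $F_v(x)=F_v^*+\|x-\theta_v\|^2$, with $F^*_{v1}=F_v^*-\|w_v\|^2$. If $v$ has length $k$ and $u$ extends $v$, summing the increments gives

$$\|\theta_u-\theta_v\|\le R_k/8,\qquad|F_u^*-F_v^*|\le R_k^2 . \tag{7}$$

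Let $D_v=\theta_v+R_k\mathbb B$, except that $D_\emptyset=\mathbb R^d$. The cells $D_{v0}$ and $D_{v1}$ are disjoint subsets of $D_v$.

The *true path* is given by $v_0=\emptyset$ and $v_{k+1}=v_kb_{v_k}$. Set $x^*=\lim\theta_{v_k}\in\mathbb B$ and $F=\lim F_{v_k}$. This is a sphere function with optimum $x^*$. When $b_{v_k}=1$, the cell $D_{v_k0}$ is a decoy.

To evaluate a point $x$, route it from the root as follows. From $v$, move to $v0$ if $x\in D_{v0}$. Move to $v1$ if $b_v=1$ and $x\in D_{v1}$. Otherwise stop. If the route stops at $u$, put

$$Y=F_u(x)+b_u\,\xi(w_u,x-\theta_u),$$

so that $\mathbb E_\omega Y=F_{ub_u}(x)$. If the route never stops, let $Y$ be the limit of $F_u(x)$ along it.

At $x=x^*$ the answer is $Y=F^*$. For $x\ne x^*$, let $k=k(x)$ be the largest index with $x\in D_{v_k}$. The answer is

$$f(x,\omega)=Y+\sum_{j\ge k}[\beta_j]_{\lambda_j}, \tag{8}$$

where

$$\beta_k=F_{v_{k+1}}(x)-\mathbb E_\omega Y,\qquad\beta_j=F_{v_{j+1}}(x)-F_{v_j}(x)\quad(j>k).$$

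Each evaluation uses fresh independent coins: one for $\xi$, and one of bias $\lambda_j$ for each $j\ge0$. We call $[\beta_j]_{\lambda_j}$ the *correction of index $j$*.

**Step 3: every realization is a sphere problem.** Fix the tree and $x\ne x^*$. Write $k=k(x)$, $R=R_{k+1}$ and $h=\|x-x^*\|$. Since $x\notin D_{v_{k+1}}$, Eq. 7 gives $R\le2h$ and $\|x-\theta_{v_j}\|\le2h$ for $j>k$. Therefore

$$|\beta_j|\le2\lambda_j^2R_j\cdot2h\le8\lambda_j^2h^2\qquad(j>k).$$

The route of $x$ reaches $v_k$ but not $v_{k+1}$, which leaves two cases.

- *The route stops at $v_k$.* Then $\beta_k=0$. If $b_{v_k}=0$, $Y$ is deterministic. Otherwise, by Eq. 5, its standard deviation is at most $\tau_0\|x-\theta_{v_{k+1}}\|^2\le4\tau_0h^2$.

- *The route enters the decoy $D_{v_k0}$.* Put $w=w_{v_k}$. Then $\|w\|\ge R/\lambda_k^2\ge16R$ and $h\ge\|w\|-9R/8\ge\|w\|/2$. By Eq. 7, each word $u$ extending $v_k0$ satisfies $\|x-\theta_u\|\le2R\le2h$ and $|F_u(x)-F_{v_k}(x)|\le5R^2$. The standard deviation of $Y$ is again at most $4\tau_0h^2$, and
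$$|\beta_k|\le5R^2+2\|w\|R\le3\lambda_k^2\|w\|^2\le12\lambda_k^2h^2 .$$

In both cases

$$\sum_{j\ge k}|\beta_j|/\lambda_j\le24\lambda_0h^2\le\tau h^2/2 . \tag{9}$$

The series in Eq. 8 thus converges absolutely, and the mean of $f(x,\omega)$ telescopes to $F(x)$. Its standard deviation is at most $4\tau_0h^2+\tau h^2/2=\tau h^2$. This is Eq. 1.

**Step 4: flipping one bit.** Fix a deterministic algorithm and integers $n,K\ge1$ with $2n\lambda_K\le1$. Let $\mathbb Q$ be the law conditioned on the event that no coin of index $j\ge K$ succeeds during the first $n$ evaluations. The complement of this event has probability at most $2n\lambda_K$. Under $\mathbb Q$, the tree keeps its law and the corrections of index $j\ge K$ are deleted. Given the tree, only finitely many sequences of $n$ answers are then possible.

Let $H=\max_{t\le n}k(x_t)$, with $k(x^*)=\infty$. Let $n_k$ be the number of $t\le n$ with $k(x_t)=k$. We claim that, for $K\le k<2K$,

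$$\mathbb Q(H=k)\ge\tfrac12\,\mathbb E_{\mathbb Q}\Big[\mathbf 1\{H\ge2K,\ b_{v_k}=0\}\,e^{-Cn_k/(dK)}\Big]. \tag{10}$$

Fix a word $v$ of length $k$. Fix all tree variables other than $(b_v,w_v)$, in such a way that $v_k=v$. If $b_v=0$, neither the true path nor the law of the answers depends on $w_v$. Compare this case with the case $b_v=1$, $w_v=w$, at a search point $x$.

- If $x\notin D_v$, the route avoids $v$, and the corrections of index less than $K$ do not involve $(b_v,w_v)$. The two answer laws are equal.
- If $x\in D_{v0}$, no correction remains, and in both cases the route continues through $v0$. The two laws are equal.
- If $x\in D_v\setminus(D_{v0}\cup D_{v1})$, no correction remains. For $b_v=0$ the answer is $F_v(x)$. For $b_v=1$ this same answer has probability $e^{-\phi(y(w,x-\theta_v))}$.

Take a sequence of answers which, for $b_v=0$, has probability $q>0$ and gives $H\ge2K$. It determines the search points, and one of them lies in $D_{v0}$. Let $N$ be the set of $w$ for which none of them lies in $D_{v1}$. For $b_v=1$ and $w\in N$, the same sequence gives $H=k$ and has probability $qe^{-Z(w)}$, where

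$$Z(w)=\sum_{t\le n:\ x_t\in D_v\setminus D_{v0}}\phi\big(y(w,x_t-\theta_v)\big).$$

This sum has $n_k$ terms, where $n_k$ is computed for $b_v=0$. By Eq. 6, $\mathbb E_wZ\le Cn_k/(dK)$.

The density of $\|w\|$ is at most $1/(\lambda_k^3R_k)$. A given point can lie in $D_{v1}$ only if $\|w\|$ falls in an interval of length $2R_{k+1}$, which has probability at most $2\lambda_k^2$. Hence $\mathbb P(w\in N)\ge1-2n\lambda_k^2\ge1/2$. Jensen's inequality, conditionally on $N$, yields

$$\mathbb E_w\big[\mathbf 1_Ne^{-Z}\big]\ge\tfrac12e^{-2\mathbb E_wZ}.$$

The two values of $b_v$ are equally likely. Summing over the answer sequences, averaging over the fixed variables and summing over $v$ proves Eq. 10.

**Step 5: summing over the scales.** Let $\mathcal I=\{k:K\le k<2K,\ b_{v_k}=0\}$. The bits on the true path are independent and fair, so $\mathbb Q(|\mathcal I|<K/4)\le e^{-K/8}$. If $|\mathcal I|\ge K/4$, convexity and $\sum_kn_k\le n$ give

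$$\sum_{k\in\mathcal I}e^{-Cn_k/(dK)}\ge\frac K4\,e^{-4Cn/(dK^2)} .$$

The events $\{H=k\}$ are disjoint, so the left sides of Eq. 10 sum to at most $1$. Returning from $\mathbb Q$ to $\mathbb P$, we get

$$\mathbb P(H\ge2K)\le2n\lambda_K+e^{-K/8}+\frac8K\,e^{Cn/(dK^2)} . \tag{11}$$

This also holds trivially when $2n\lambda_K>1$.

By enlarging $C_2$, we may assume that $\ell$ exceeds any given constant. Let $K$ be the largest integer with $R_{2K}\ge2e^{-\ell}$. Since $\log(1/R_k)$ is of order $k^2$, we have $c\ell\le K^2\le C\ell$. By Eq. 7, a search point within $e^{-\ell}$ of $x^*$ lies in $D_{v_{2K}}$, and so forces $H\ge2K$.

For $n\le c_2d\ell\log\ell$ with $c_2$ small, the last term of Eq. 11 is at most $8K^{-1/2}$. Since $d\le\ell$, the first term is at most $CK^52^{-K}$. This proves Lemma 3.5. □

**Proof of Theorem 3.2(iii):** Repeat the construction with $\phi(y)=y+y^2$. Eq. 5 still holds, because $e^{\phi(y)}-1\ge y^2$.

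Put $s=\tau_0\|x-w\|^2$. The variable $|\xi-\mathbb E\xi|$ equals $ys$ with probability $e^{-\phi(y)}\le e^{-y^2}$, and otherwise equals $ys/(e^{\phi(y)}-1)\le s$. Thus $\mathbb P(|\xi-\mathbb E\xi|>ts)\le e^{-t^2}$ for $t\ge1$. In Step 3 the relevant value of $s$ is at most $\tau h^2/2$. Together with Eq. 9, this gives the required tail bound.

It remains to check Eq. 6, with a constant depending on $d$. We need $\int\phi(y(w,x))\|w\|^{-d}dw<\infty$ for $\|x\|=1$. The function $\phi(y(w,x))$ is $O(\|w\|)$ near $0$, $O(1/\|w\|)$ at infinity, and $O(\|w-x\|^{-4})$ near $x$. The integral is therefore finite for $d\ge5$. The rest of the proof is unchanged. □

### 3.3. Application: simple and cumulative regret

**Corollary 3.6.** *Put $\Lambda_n=d(d+\log(1/\delta)+\log\log n)$. In the setting of Theorem 3.1(i), with probability at least $1-\delta$, for all $n\ge3$,*

$$SR_n+\|x_n-x^*\|^2\le\begin{cases}C(\Lambda_n/n)^{1/(2-z)}&\text{if }z<2,\\[2pt] C\exp\Big(-\dfrac{cn}{d(d+\log(n/\delta))}\Big)&\text{if }z=2,\end{cases}$$

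$$CR_n\le\begin{cases}Cn(\Lambda_n/n)^{1/(2-z)}&\text{if }z<1,\\ C\Lambda_n\log n&\text{if }z=1,\\ Cd(d+\log(1/\delta))&\text{if }z>1.\end{cases}$$

**Proof:** Suppose that all halvings succeed and that evaluation $n$ belongs to iteration $k$. Then $SR_n+\|x_n-x^*\|^2\le C4^{-k}$. Iteration $j$ makes at least $2^{j(4-2z)}$ evaluations.

If $z<2$, it follows that $k\le C\log n$, and summing the costs gives $n\le C\Lambda_n2^{k(4-2z)}$. If $z=2$, then $k\le n$ and $n\le C(k+1)d(d+\log(n/\delta))$. This proves the first bound.

Summing it over the evaluations bounds $CR_n$ for $z\le1$. For $z>1$, iteration $j$ contributes at most $Cd(d+\log(1/\eta_j))2^{j(2-2z)}$, and this series converges. □

**Table 1.** Orders of the upper bounds for fixed $d$ and $\delta$.

| $z$ | $T(\rho)$, Astete-Morales et al. | $T(\rho)$, Theorem 3.1 | $SR_n$ | $CR_n$ |
|---|---|---|---|---|
| 0 | $\rho^{-4-\varepsilon}$ | $\rho^{-4}\log\log\frac1\rho$ | $\sqrt{(\log\log n)/n}$ | $\sqrt{n\log\log n}$ |
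| 1 | $\rho^{-2-\varepsilon}$ | $\rho^{-2}\log\log\frac1\rho$ | $(\log\log n)/n$ | $\log n\,\log\log n$ |
| 2 | $\rho^{-\varepsilon}$ | $\log\frac1\rho\,\log\log\frac1\rho$ | $e^{-cn/(d\log n)}$ | $1$ |

The third column is optimal, as is the exponent of the simple regret for $z=2$. We do not claim optimality of the other regret bounds. In particular, for $z=0$ and smoother functions, sampling farther from the optimum gives a better simple regret (Section 1.2).

### 3.4. Application: the case of a known optimal value

A decoy has a higher value than the true optimum, so an algorithm that knows $F^*$ can recognize it. The next result shows that this restores log-linear convergence. Choosing the scale from the function value goes back to Polyak (1969). Chen and Wild (2015) used it under multiplicative noise.

**Proposition 3.7.** *Let $z=2$. There is an algorithm which, given $F^*$, satisfies on every regular problem, with probability at least $1-\delta$,*

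$$\forall\rho\in(0,1],\qquad T(\rho)\le C\big(d^2\log(e/\rho)+d\log(1/\delta)\big).$$

The proof is in Appendix B.

## 4. Conclusion and further work

Under Eq. 1, the optimal uniform rate is $\Lambda(\rho)W(\rho)$. For $z<2$, our lower bound obtains the iterated logarithm from the requirement that all accuracies be met in one run. For $z=2$, it is needed even to reach one accuracy once. Consequently the condition $z>2$ in Cauwet (2014) cannot be relaxed to $z\ge2$ for algorithms that make no use of the optimal value.

**Further work.** We have not optimized the dependence on $\tau$ or $L/\mu$. The sub-Gaussian case remains open for $d\le4$. The decoys use noise whose shape varies with $x$, as Eq. 1 permits, so they give no lower bound for models that rescale one fixed noise law. Finally, Algorithm 1 needs to know $z$.

## Appendix A. Summary of Notations

| Symbol | Meaning |
|---|---|
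| $F$, $x^*$, $F^*$ | expected objective, optimum, optimal value |
| $z$, $\tau$ | noise exponent and noise level (Eq. 1) |
| $x_t$, $\tilde x_n$ | search point, recommendation |
| $T(\rho)$ | last evaluation farther than $\rho$ from $x^*$ |
| $W$, $\Lambda$ | rate functions (Eq. 2) |
| $[\beta]_p$ | $\beta/p$ with probability $p$, and $0$ otherwise |
| $\mathrm{KL}$ | Kullback–Leibler divergence |

## Appendix B. Proofs of Sections 3.1 and 3.4

We use a compound Poisson noise. For $a>0$ put $\nu(a)=e\,a^{2-z}/\tau^2$. Let $P_a$ be the law of $(N,\zeta_1,\dots,\zeta_N)$, where $N$ is Poisson with mean $\nu(a)$ and the $\zeta_i$ are independent Gaussians with mean $\log(a/\nu(a))-1/2$ and variance $1$. The sum $\sum_{i\le N}e^{\zeta_i}$ has mean $a$ and variance $\tau^2a^z$.

The *Poisson problem with optimum $\theta$* returns this sum with $a=\|x-\theta\|^2$, and returns $0$ at $x=\theta$. It is a sphere problem. We let the algorithm see the whole vector $(N,\zeta)$, which can only help it.

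The Fisher information of $P_a$ with respect to $\log a$ is

$$\nu(a)\big((2-z)^2+(z-1)^2\big)\le5\nu(a). \tag{B.1}$$

For $0<b\le2a$ and $s=\log(b/a)$,

$$\mathrm{KL}(P_a\|P_b)=\nu(a)\Big(e^{(2-z)s}-1-(2-z)s+\tfrac12(z-1)^2s^2\Big)\le9\nu(a)s^2, \tag{B.2}$$

because $e^y-1-y\le2y^2$ for $y\le\log4$.

For a center $\bar\theta$ and a radius $r$, define the *exposure* of a run by

$$\mathcal E_n(\bar\theta,r)=r^2\sum_{t\le n}\big(\|x_t-\bar\theta\|^2+r^2\big)^{1-z}.$$

Term-by-term comparison gives, for $\|\bar\theta'-\bar\theta\|\le2r$ and $0<q\le1$,

$$\mathcal E_n(\bar\theta',r)\le9\,\mathcal E_n(\bar\theta,r),\qquad\mathcal E_n(\bar\theta,qr)\le q^{2-z}\,\mathcal E_n(\bar\theta,r). \tag{B.3}$$

**Lemma B.1 (Comparison with a reference).** *Let $\theta=\bar\theta+ru$ with $u$ uniform in $\mathbb B$, and put $\bar F(x)=\|x-\bar\theta\|^2+r^2$. Let $\mathbb P$ describe a run on the Poisson problem with optimum $\theta$. Let $\bar{\mathbb P}$ describe a run with answers drawn from $P_{\bar F(x)}$, independently of $\theta$. Write $\mathcal E_n=\mathcal E_n(\bar\theta,r)$ and let $X>0$.*

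*(a) If $g$ is a $[0,1]$-valued function of $\theta$ and the first $n$ answers which vanishes when $\mathcal E_n>X$, then $|\mathbb Eg-\bar{\mathbb E}g|\le\sqrt{CX/d}$.*

*(b) If $\hat x$ is computed from these answers, then $\mathbb P(\mathcal E_n\le X,\ \|\hat x-\theta\|\le r/2)\le1-\frac14e^{-CX/d}$.*

**Proof:** Fix $x$ and put $V=\|x-\theta\|^2/\bar F(x)\le2$. Choose the first axis along $x-\bar\theta$. Then

$$|V-1|\le2r\,\bar F(x)^{-1/2}\big(|u_1|+1-\|u\|^2\big).$$

We have $\mathbb Eu_1^4\le3/d^2$ and $\mathbb P(1-\|u\|>s)\le e^{-ds}$. Hence $\mathbb E(V-1)^4\le Cr^4/(d\bar F(x))^2$.

Next, $\mathbb EV^{-1/4}\le C$. Indeed, if $\|x-\bar\theta\|\ge2r$ then $V\ge1/5$. Otherwise $V\ge\|u-y\|^2/5$ with $y=(x-\bar\theta)/r$, and $\mathbb P(\|u-y\|\le s)\le s$ for $s\le1$.

On $(0,2]$ we have $\log^2V\le C(V-1)^2V^{-1/8}$. The Cauchy–Schwarz inequality and Eq. B.2 now give

$$\mathbb E_u\,\mathrm{KL}\big(P_{\bar F(x)}\,\|\,P_{\|x-\theta\|^2}\big)\le Cr^2\bar F(x)^{1-z}/d .$$

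Stop the run after $n$ evaluations, or just before an evaluation that would raise the exposure above $X$. Under $\bar{\mathbb P}$ the search points are independent of $\theta$. By the chain rule, the joint laws of $\theta$ and the stopped run satisfy $\mathrm{KL}(\bar{\mathbb P}\|\mathbb P)\le CX/d$. Pinsker's inequality gives (a).

The event $G$ in (b) is determined by $\theta$ and the stopped run, and $\bar{\mathbb P}(G)\le2^{-d}\le1/2$. By data processing, $CX/d\ge\frac12\log(1/\mathbb P(G^c))-\log2$. This is (b). □

**Proof of Lemma 3.3:** Put $\bar z=\max(z,1)$.

**Step 1: the term $d\log(1/\delta)$ for $z<2$.** Apply Lemma B.1(b) with $\bar\theta=0$ and $r=2\rho$. On the search domain we always have $\mathcal E_n\le Cn\rho^{4-2\bar z}$. Thus $\delta\ge\frac14\exp(-Cn\rho^{4-2\bar z}/d)$. Since $\delta\le1/8$, this gives $n\ge cd\log(1/\delta)\rho^{2\bar z-4}$.

**Step 2: the same term for $z=2$.** Run the algorithm on the noise-free function $\|x\|^2$. For a set of seeds of probability at least $7/8$, its output is within $\rho$ of $0$.

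Now draw $w$ log-uniform on $[3\rho,1]$ and answer $\|x\|^2+\xi(w,x)$. By Eq. 5, this is a sphere problem with optimum $w$. For each of the seeds above, Eq. 6 and Jensen's inequality show that the noise-free run is reproduced with probability at least $\exp(-Cn/(d\log(1/(3\rho))))$. The output is then at least $2\rho$ from $w$. Hence $n\ge cd\log(1/\delta)\log(e/\rho)$.

**Step 3: the term $d^2$.** For $d\le2$ it follows from Steps 1 and 2, so let $d\ge3$. We track the Bayesian Fisher information, as in the van Trees inequality (Gill and Levit, 1995). We combine it with the classical Hardy inequality: for $g\in H^1(\mathbb R^d)$ and $x\in\mathbb R^d$,

$$\int\frac{g(\theta)^2}{\|\theta-x\|^2}\,d\theta\le\frac4{(d-2)^2}\int\|\nabla g\|^2 .$$

Use the Poisson problem. Give $\theta$ independent coordinates with density $\sqrt d\cos^2(\pi\sqrt d\,s/2)$ on $|s|\le d^{-1/2}$. Let $p_t$ be the joint density of $\theta$ and the first $t$ answers, and put

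$$J_t=(d-2)^{-2}\,\mathbb E\|\nabla_\theta\log p_t\|^2 .$$

Then $J_0=\pi^2d^2/(d-2)^2\le9\pi^2$.

Suppose $J_t<\infty$. For almost every sequence of answers, $\theta\mapsto\sqrt{p_t}$ and its gradient are square integrable. This function is locally Lipschitz away from $x_1,\dots,x_t$, hence absolutely continuous on almost every line parallel to an axis. It therefore lies in $H^1$. Applying Hardy's inequality and integrating over the answers gives

$$\mathbb E\|\hat x-\theta\|^{-2}\le J_t \tag{B.4}$$

for every $\hat x$ computed from the first $t$ answers.

Put $a=\|x_{t+1}-\theta\|^2$. The score of the next answer is centered given $\theta$ and the past, and $\|\nabla_\theta\log a\|^2=4/a$. By Eq. B.1,

$$J_{t+1}\le J_t+Cd^{-2}\,\mathbb Ea^{1-z}\le J_t+Cd^{-2}J_t^{\bar z-1}.$$

The last inequality uses Jensen's inequality and Eq. B.4 if $z\ge1$, and $a\le9$ if $z<1$. By induction all $J_t$ are finite, and by concavity

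$$J_n^{2-\bar z}\le J_0^{2-\bar z}+Cn/d^2\quad(z<2),\qquad\log J_n\le\log J_0+Cn/d^2\quad(z=2).$$

Some seed has success probability at least $7/8$. For that seed, Eq. B.4 gives $J_n\ge\frac78\rho^{-2}\ge2J_0$. Substituting proves the claim. □

**Proof of Lemma 3.4:** We accumulate the errors of increasingly hard tests, as Duchi and Haque (2024) do for i.i.d. samples. Lemma B.1 handles the adaptive search points and supplies the factor $d$.

Put $r_k=4^{-k^2}$, and let $u_1,u_2,\dots$ be independent and uniform in $\mathbb B$. Use the Poisson problem with optimum $\theta=\sum_{k\ge1}r_ku_k$. With $\theta_k=\sum_{j<k}r_ju_j$, we have $\|\theta-\theta_k\|\le2r_k$ and $\|\theta-\theta_{k+1}\|\le r_k/8$.

Let $M=c_1d\log\log(e/\rho)$, and let $K$ be the largest integer with $r_{2K}\ge8\rho$. For $K\le k\le2K$, put $n_k=\lfloor MW(r_k/8)\rfloor$ and

$$S_k=\big\{\mathcal E_{n_k}(\theta_k,r_k)\le C_3M,\ \ \|x_{n_k+1}-\theta_{k+1}\|\le r_k/4\big\},\qquad G_k=S_K\cap\dots\cap S_k .$$

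The event $G_k$ is determined by $u_1,\dots,u_k$ and the first $n_k$ answers.

**Step 1: the event of the lemma implies $G_{2K}$, for $C_3$ large.** On that event $\|x_{n_k+1}-\theta\|\le r_k/8$, which gives the second condition in $S_k$. For the first, Eq. B.3 reduces the claim to $\mathcal E_{n_k}(\theta,r_k)\le CM$.

If $z\ge1$, each term of the exposure is at most $r_k^{4-2z}$, and the claim follows. If $z<1$, the points within $r_k$ of $\theta$ contribute at most $2n_kr_k^{4-2z}\le CM$. For $s=2^ir_k\le1$, at most $Ms^{2z-4}$ points have their distance to $\theta$ in $(s,3s]$, and together they contribute at most $10M4^{-i}$. These intervals cover $(r_k,3]$, so summing over $i\ge0$ proves the claim.

**Step 2: each scale removes a fixed fraction.** Let $K<k\le2K$. Condition on $(u_j)_{j\ne k}$ and use Lemma B.1 with $\bar\theta=\theta-r_ku_k$ and $r=r_k$. Let $\mathbb P'$ be the law under which the first $n_{k-1}$ answers come from the reference and the later ones from the true problem.

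On $G_{k-1}$, Eq. B.3 gives $\mathcal E_{n_{k-1}}(\bar\theta,r_k)\le CM(r_k/r_{k-1})^{2-z}$. Apply Lemma B.1(a) to the conditional probabilities of $G_{k-1}$ and $G_k$ given $\theta$ and the first $n_{k-1}$ answers. For both events, $\mathbb P$ and $\mathbb P'$ differ by at most

$$\epsilon_k=\big(CM\,4^{(1-2k)(2-z)}/d\big)^{1/2}.$$

Under $\mathbb P'$, given the first $n_{k-1}$ answers, $G_{k-1}$ is decided and $u_k$ is still uniform. The event $S_k$ implies $\mathcal E_{n_k}(\bar\theta,r_k)\le9C_3M$ and $\|x_{n_k+1}-\theta\|\le r_k/2$. Lemma B.1(b), applied to the remaining evaluations, gives $\mathbb P'(G_k)\le(1-p)\mathbb P'(G_{k-1})$ with $p=\frac14e^{-CM/d}$.

Removing the conditioning, $\mathbb P(G_k)\le(1-p)\mathbb P(G_{k-1})+2\epsilon_k$. Therefore

$$\mathbb P(G_{2K})\le e^{-pK}+2\sum_{k>K}\epsilon_k .$$

For small $\rho$ we have $M/d\le3c_1\log K$. Choosing $c_1$ small ensures $p\ge\frac14K^{-1/2}$. Both terms then tend to $0$, uniformly in $d$ and in the algorithm. □

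**Proof of Proposition 3.7:** Start at $0$. Put $m=\lceil C_4d\rceil$ with $C_4\ge1$ large, and $I'=\lceil\log_2(16\sqrt{L/\mu})\rceil$. A round starting from $x\in\mathbb B$ proceeds as follows.

1. Compute $2m+1$ averages, each of $\lceil64\tau^2\rceil$ values of $f(x,\omega)-F^*$. Let $\hat a$ be the positive part of their median.
2. Put $\sigma=\min(2,2\sqrt{\hat a/\mu})$. If $\sigma=0$, stay at $x$. Otherwise apply Example 2 successively $I'$ times, with radii $\sigma,\sigma/2,\dots$ and $\eta=4^{-m}$.

A round costs at most $Cd^2$ evaluations. Let $D=\|x-x^*\|$. All search points of the round, and its output, are within $V=D+2\sigma$ of $x^*$, whether or not the halvings succeed. If $D=0$ then $V=0$, so assume $D>0$.

Put $a=F(x)-F^*\in[\mu D^2/2,LD^2/2]$. Chebyshev's inequality and a union bound over sets of $m+1$ averages give

$$\mathbb P(|\hat a-a|>ta)\le2^{2m+1}(64t^2)^{-(m+1)}\le(4t)^{-2(m+1)} .$$

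Integrating this tail gives $\mathbb E(\hat a/a)^d\le3^d$. Hence $\mathbb EV^{2d}\le(C_5D)^{2d}$, with $C_5$ independent of $C_4$.

If $|\hat a-a|\le a/2$, then $D\le\sigma\le2D\sqrt{L/\mu}$. By Property 2.2, the new distance $D'$ is thus at most $D/8$, except with probability at most $(I'+1)4^{-m}$. By the Cauchy–Schwarz inequality, for $C_4$ large,

$$\mathbb E(D')^d\le(D/8)^d+\sqrt{I'+1}\;2^{-m}(C_5D)^d\le(D/4)^d .$$

The value $V_k$ of $V$ in round $k\ge0$ therefore satisfies $\mathbb EV_k^d\le(C_54^{-k})^d$. By Markov's inequality and a union bound, with probability at least $1-\delta$ we have $V_k\le2C_5\delta^{-1/d}2^{-k}$ for all $k$. Only the first $C(\log(e/\rho)+d^{-1}\log(1/\delta))$ rounds can then contribute to $T(\rho)$, which proves the proposition. □
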